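# Identifying Sparse Linear Gaussian Models with Hidden Confounders using Pure Children

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaltenpoth and Vreeken [2023] state that sparse linear Gaussian models with hidden confounders are identifiable. Their theorem cites three assumptions, but the third is never stated. Their proof uses it as a condition on covariances, and their text says that it holds almost surely. In this paper, we show that these descriptions are incompatible, and we settle the theorem under each. Under the first, we prove it in full with a short argument that uses no other identifiability result. Under the second it is false, even with equal noise variances, so no proof at that strength exists. The same short argument proves a corrected theorem. For generic models with equal variances, we further show that identifiability can fail only if one explicit configuration of parents is present.

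## 1 INTRODUCTION

When common causes go unmeasured, different causal models can produce the same observations. Before estimating such a model, we therefore need to know whether the observed distribution determines it.

Theorem 2 of Kaltenpoth and Vreeken [2023], henceforth KV, gives a positive answer for sparse linear Gaussian models. It asserts that we can identify the number of confounders, their direct effects and, given equal noise variances, the effects among the observed variables. Its proof searches for conditionally independent quadruples and then invokes the theorem of Peters and Bühlmann [2014].

In this paper, we start from a simple count: sparsity leaves each confounder with four children that have no other parent. The pigeonhole principle then gives the number of confounders, one covariance identity gives their total effects, and one variance comparison gives the structural equations.

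How much this proves depends on KV's unstated third assumption. In the form in which their proof uses it, we obtain their entire theorem, although that form turns out to forbid all edges between observed variables. If it is instead any condition that holds almost surely, only the claim about the number of confounders is true. We refute the other two claims, and prove corrected versions under an additional condition on the true graph. All proofs are in the appendix.

## 2 THEORY

We begin with the setting and the structure that sparsity imposes. We then prove identifiability, show where it fails, and weaken our additional condition for equal variances.

### 2.1 PROBLEM SETTING

Let $X=(X_1,\dots,X_m)$ be observed and $Z=(Z_1,\dots,Z_l)$ be hidden, with

$$X=AX+BZ+\epsilon. \tag{1}$$

Here $Z\sim N(0,I)$ and $\epsilon\sim N(0,D)$ are independent, and $D$ is diagonal with positive entries. The weight of $X_k\to X_i$ is $a_{ik}$, and that of $Z_j\to X_i$ is $b_{ij}$. The nonzero weights form a directed acyclic graph (DAG) $G$, in which every node counts as its own ancestor. The model has *equal variances* if $D=sI$.

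A *sparse linear Gaussian model* (SLG) is a model (1) that satisfies KV's standing assumption that $P(X,Z)$ is faithful to $G$, together with their two stated assumptions.

**Assumption 1.** *The observed variables split into blocks $S_1,\dots,S_l$ of size at least four, and $Z_j$ is a parent of every member of $S_j$.*

We call an edge into a member of $S_j$ *extra* unless it comes from $Z_j$.

**Assumption 2.** *The members of $S_j$ receive at most $|S_j|-4$ extra edges in total.*

**Problem Statement** (KV, Theorem 2)**.** *Show that, among SLGs satisfying a third assumption, $P(X)$ determines*

- *the number $l$ of confounders,*
- *the matrix $B$, up to permuting and rescaling columns,*
- *and, given equal variances, the matrix $A$.*

Write $\Sigma=(\sigma_{ik})$ for the covariance of $X$. The proof in KV's Appendix A.1 uses the third assumption in the following form.

**Assumption 3L** (literal form)**.** *If $i,u,v,w$ are distinct and $\sigma_{iu}\sigma_{vw}=\sigma_{iv}\sigma_{uw}$, then $X_i,X_u,X_v,X_w$ are independent given $Z$.*

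Their Section 3.2 instead says that the assumption holds almost surely for continuously distributed weights. We call an assumption *almost sure* if, for each graph, it excludes only a Lebesgue null set of parameters, both among all models and among those with equal variances. We treat both readings.

### 2.2 STRUCTURE OF SPARSE CONFOUNDING

A variable is a *pure child* of $Z_j$ if $Z_j$ is its only parent. It is *exclusive* to $Z_j$ if $Z_j$ is its only hidden ancestor.

**Proposition 1** (Pure Children)**.** *In an SLG, the following hold for every $j$.*

*(a) $Z_j$ has at least four pure children.*

*(b) If a member of $S_j$ receives $d\ge1$ extra edges, then $Z_j$ has at least $d+3$ pure children.*

*(c) Suppose that the bound $|S_j|-4$ still holds when edges leaving $S_j$ are also counted. Then for every $i$, at least three pure children of $Z_j$ are not ancestors of $X_i$.*

Put $C=(I-A)^{-1}$. The total effects of the confounders and the remaining covariance are

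$$\Lambda=\operatorname{cov}(X,Z)=CB,\qquad \Omega=\operatorname{cov}(X\mid Z)=CDC^\top .$$

Since $\Sigma=\Lambda\Lambda^\top+\Omega$, every $X_u$ that is exclusive to $Z_j$ satisfies

$$\sigma_{iu}=\lambda_{ij}\lambda_{uj}+\omega_{iu}\quad\text{for all } i. \tag{2}$$

If $X_u$ is a pure child of $Z_j$, then $\lambda_{uj}=b_{uj}\neq0$ and $\omega_{iu}=C_{iu}D_{uu}$. In that case

$$\sigma_{iu}=\lambda_{ij}\lambda_{uj}\quad\text{whenever } X_u \text{ is not an ancestor of } X_i. \tag{3}$$

We need only the following consequence of Assumption 3L.

**Assumption 3** (weak form)**.** *Let $i,u,v,w$ be distinct, with $X_u,X_v,X_w$ exclusive to the same confounder. If $\sigma_{iu}\sigma_{vw}=\sigma_{iv}\sigma_{uw}=\sigma_{iw}\sigma_{uv}$, then $\omega_{iu}=0$.*

Unlike the literal form, this assumption is almost sure.

**Proposition 2** (Genericity)**.** *Fix a graph satisfying Assumptions 1 and 2. Faithfulness and Assumption 3 hold outside the zero sets of finitely many nonzero polynomials in the parameters, with rational coefficients. The same is true among models with equal variances.*

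### 2.3 IDENTIFIABILITY FROM PURE CHILDREN

Equation (3) reveals the effect of $Z_j$ on $X_i$ only through pure children that do not themselves affect $X_i$. We ask the true model, but not its competitors, to have enough of these.

**Assumption 4.** *For all $i$ and $j$, at least three pure children of $Z_j$ are not ancestors of $X_i$.*

By Proposition 1, this is automatic if $A=0$, if $l=1$, or if Assumption 2 also counts outgoing edges.

**Theorem 3** (Identifiability of SLGs)**.** *Let $M$ and $M'$ be SLGs with the same $P(X)$.*

*(a) We have $l=l'$. After renumbering the confounders of $M'$, every pure child of $Z_j$ in $M$ is exclusive to $Z_j$ in $M'$.*

*(b) Suppose that $M$ satisfies Assumption 4 and $M'$ satisfies Assumption 3. After changing signs of confounders, $\Lambda=\Lambda'$, and both models have the same $P(X,Z)$.*

*(c) If, in addition, each model has equal variances, then $A=A'$, $B=B'$ and $D=D'$.*

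Under the literal reading, this yields KV's theorem with no added hypothesis.

**Corollary 4** (KV's Theorem, Literal Form)**.** *An SLG satisfies Assumption 3L if and only if $A=0$. Among such SLGs, $P(X)$ determines $l$ and $A$, and it determines $B$ up to the order and signs of its columns.*

### 2.4 LIMITS OF IDENTIFIABILITY

Under the almost sure reading, two steps of KV's proof fail, and each failure gives a counterexample.

First, the covariances in Eq. (3) factor through the total effects $\Lambda$, whereas KV factor them through the direct effects $B$. To see the difference, take $m=5$, $l=1$, unit noise variances, and

$$X_k=Z+\epsilon_k\quad(k\ne2),\qquad X_2=X_1+2Z+\epsilon_2 .$$

The variables $\epsilon_1'=(\epsilon_1-\epsilon_2)/2$ and $\epsilon_2'=\epsilon_1+\epsilon_2$ are independent, and

$$X_2=3Z+\epsilon_2',\qquad X_1=\tfrac12X_2-\tfrac12Z+\epsilon_1' .$$

Each description has one extra edge, as Assumption 2 permits. Yet $B=(1,2,1,1,1)^\top$ and $B'=(-\tfrac12,3,1,1,1)^\top$ are not proportional.

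In general, an edge $X_i\to X_k$ between observed variables is *covered* if $\mathrm{Pa}(X_k)=\mathrm{Pa}(X_i)\cup\{X_i\}$, hidden parents included. Under Assumption 4, such edges decide exactly when the claim about $B$ is true.

**Proposition 5** (Edge Reversal)**.** *Let $M$ be an SLG satisfying Assumption 3.*

*(a) If $M$ has a covered edge, then another such SLG has the same $P(X)$ and a matrix $B'$ that is not a column permutation and rescaling of $B$. No almost sure assumption removes this failure.*

*(b) If $M$ has no covered edge and satisfies Assumption 4, then every such SLG with the same $P(X)$ equals $M$ up to the order and signs of the confounders.*

Second, Assumption 2 does not limit the edges that leave a block, so the quadruples required by KV's proof need not exist. Take $S_1=\{X_1,\dots,X_4\}$ and $S_2=\{X_5,\dots,X_{13}\}$. Let $X_1,\dots,X_{12}$ be pure children with weight one, and let all noise variances be one. With $T=X_1+\dots+X_4$, the two equations

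$$X_{13}=T+5Z_1+Z_2+\epsilon_{13},\qquad X_{13}=3T-5Z_1+Z_2+\epsilon_{13} \tag{4}$$

give the same $P(X)$. Indeed, both $T+5Z_1$ and $3T-5Z_1$ have variance $85$, and covariance $10$ with each of $X_1,\dots,X_4$. The block $S_2$ receives $5=|S_2|-4$ extra edges, and $S_1$ receives none.

**Proposition 6** (Reflection)**.** *Impose any almost sure assumption. For almost every equal-variance SLG on the graph of Eq. (4), there is a second one on the same graph with the same $P(X)$, such that both satisfy the assumption, $A'\neq A$, and $B'$ is not a column permutation and rescaling of $B$.*

Thus neither equal variances nor knowledge of the graph rescues the original statement.

### 2.5 THE EQUAL VARIANCE CASE

Call an observed variable *saturated* if its parents include some confounder together with all pure children of that confounder. The variable $X_{13}$ above is saturated. Our last result shows that every generic counterexample with equal variances contains such a variable.

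We call an equal-variance SLG *generic* if $s$ and its edge weights are algebraically independent over $\mathbb Q$. This excludes only a null set of parameters.

**Theorem 7** (Identifiability without Saturation)**.** *Let $M$ and $M'$ be generic equal-variance SLGs with the same $P(X)$. If $M$ has no saturated variable, then $M'$ equals $M$ up to the order and signs of the confounders.*

By Proposition 1(b), a variable saturated through $Z_j$ cannot lie in $S_j$. It therefore receives at least five extra edges, and its block has at least nine members. Hence KV's conclusions hold for generic equal-variance models whenever all blocks have size at most eight. Among such models, thirteen is the smallest number of observed variables in a counterexample.

## 3 RELATED WORK

The model and the question are due to Kaltenpoth and Vreeken [2023]. So is the use of quadruples in Theorem 3(b), which we apply to pure children and to $\Lambda$ instead of $B$. Such tetrad arguments are classical in factor analysis [Anderson and Rubin, 1956], and Silva et al. [2006] use them to find pure children. For related developments, see Kaltenpoth [2024]. Our statements about KV's assumptions refer to the UAI paper and its supplement. We know of no earlier simplification of their proof or counterexample to their theorem.

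Latent structure has been read off from marginal independences by Markham and Grosse-Wentrup [2020] and, under a unique child condition, by Kim and Zhou [2023]. Theorem 3(a) is a pigeonhole version of this idea.

Without confounders, identifiability under equal variances is due to Peters and Bühlmann [2014]. Ghoshal and Honorio [2018] and Chen et al. [2019] derive it by comparing conditional variances. Our proof of Theorem 3(c) is a condensed form of the argument of Chen et al. Proposition 5 rests on the covered edge reversals of Chickering [1995].

When the graph is known, Leung et al. [2016], Barber et al. [2022] and Dong et al. [2024] give criteria for identifying parameters. D'Amour [2019] shows that the effects of several causes on an outcome need not be identifiable when all of them share a confounder. His graph is the one on $Z_1,X_1,\dots,X_4,X_{13}$ in Eq. (4). Proposition 6 adds that an ambiguity persists under equal variances and within KV's edge bound.

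## 4 DISCUSSION AND CONCLUSION

We derived identifiability of SLGs from a count of pure children and elementary facts about Gaussian covariances. This replaces KV's search for quadruples, supplies an argument for the number of confounders, and needs no outside identifiability theorem.

With the third assumption as it is used in KV's proof, we obtained their theorem in full. With an almost sure assumption, we showed that their claims about $B$ and $A$ are false, and our replacements necessarily assume more. Under Assumption 4, the total effects are identifiable, and the direct effects are identifiable if the variances are equal or no edge is covered. For generic equal-variance models, it suffices that no variable is saturated. We have not determined which models with saturated variables remain identifiable.

## References

T. W. Anderson and H. Rubin. Statistical inference in factor analysis. In *Third Berkeley Symposium on Mathematical Statistics and Probability*, volume 5, 1956.

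R. F. Barber, M. Drton, N. Sturma, and L. Weihs. Half-trek criterion for identifiability of latent variable models. *Annals of Statistics*, 50(6), 2022.

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106(4), 2019.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *UAI*, 1995.

A. D'Amour. On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. arXiv:1902.10286, 2019.

X. Dong, I. Ng, B. Huang, Y. Sun, S. Jin, R. Legaspi, P. Spirtes, and K. Zhang. On the parameter identifiability of partially observed linear causal models. In *NeurIPS*, 2024.

A. Ghoshal and J. Honorio. Learning linear structural equation models in polynomial time and sample complexity. In *AISTATS*, 2018.

D. Kaltenpoth. *Don't Confound Yourself: Causality from Biased Data*. PhD thesis, Saarland University, 2024.

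D. Kaltenpoth and J. Vreeken. Causal discovery with hidden confounders using the algorithmic Markov condition. In *UAI*, PMLR 216:1016–1026, 2023.

D. S. Kim and Q. Zhou. Structure learning of latent factors via clique search on correlation thresholded graphs. In *ICML*, 2023.

D. Leung, M. Drton, and H. Hara. Identifiability of directed Gaussian graphical models with one latent source. *Electronic Journal of Statistics*, 10(1), 2016.

A. Markham and M. Grosse-Wentrup. Measurement dependence inducing latent causal models. In *UAI*, 2020.

J. Peters and P. Bühlmann. Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101(1):219–228, 2014.

R. Silva, R. Scheines, C. Glymour, and P. Spirtes. Learning the structure of linear latent variable models. *JMLR*, 7, 2006.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

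## A APPENDIX

### A.1 PROOFS

Theorem 3 and Corollary 4 use only Proposition 1(a,b) and Eqs. (2) and (3). Throughout, primes denote quantities of $M'$.

*Proof of Proposition 1.* A member of $S_j$ that receives no extra edge is pure. At most $|S_j|-4$ members receive one, which gives (a). If some member receives $d$ of them, at most $1+(|S_j|-4-d)$ members receive any, which gives (b).

For (c), delete the edges from $Z_j$ to $S_j$ and merge all nodes outside $S_j$ into one, discarding loops. The result has $|S_j|+1$ nodes and at most $|S_j|-4$ edges, so it has at least five connected components. Four of them avoid the merged node. The causally first variable of each is pure, and its descendants stay in its component. At most one of these components contains $X_i$. □

*Proof of Proposition 2.* Every DAG has a faithful linear Gaussian parametrization [Spirtes et al., 2000, Theorem 3.2]. Rescaling the variables makes all noise and confounder variances one and preserves faithfulness. Each independence not implied by the graph is thus the vanishing of a covariance minor that is a nonzero polynomial, also when $D=sI$.

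Now fix $i,u,v,w$ as in Assumption 3, with confounder $Z_j$. If $\omega_{iu}$ vanishes for all parameters, there is nothing to prove. Otherwise fix $A$ and $D$ with $\omega_{iu}\neq0$, taking $D=sI$ in the equal-variance case. Regard

$$t=\lambda_{ij},\quad x=\lambda_{uj},\quad y=\lambda_{vj},\quad z=\lambda_{wj}$$

as linear forms in the weights of the edges out of $Z_j$.

The forms $x,y,z$ are linearly independent, since their coefficients on $b_{uj},b_{vj},b_{wj}$ form a principal submatrix of $C$, which is unitriangular in causal order. Also $t\ne0$. Indeed, $\omega_{iu}\ne0$ gives some $k$ with $C_{ik}C_{uk}\neq0$, and $X_k$ lies in $S_j$ because it is an ancestor of $X_u$. Exchanging $v$ and $w$ if necessary, we may therefore assume that $z$ does not divide $t$.

By Eq. (2), the quadratic part of $\sigma_{iu}\sigma_{vw}-\sigma_{iv}\sigma_{uw}$ is

$$t(\omega_{vw}x-\omega_{uw}y)+z(\omega_{iu}y-\omega_{iv}x).$$

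If this were the zero polynomial, $z$ would divide the first bracket, so that bracket would vanish. The second would then vanish too, contradicting $\omega_{iu}\ne0$. Hence the premise of Assumption 3 holds only on the zero set of a nonzero polynomial. □

*Proof of Theorem 3.* (a) Choose one pure child of each confounder of $M$. These $l$ variables are independent. By faithfulness, two descendants of the same confounder of $M'$ are dependent, so the chosen variables lie in distinct blocks of $M'$. Thus $l\le l'$, and $l=l'$ by symmetry.

Renumber so that the $k$-th chosen variable lies in $S'_k$. For $k\ne j$, every pure child of $Z_j$ in $M$ is independent of that variable, and so does not descend from $Z_k$ in $M'$. It is therefore exclusive to $Z_j$ in $M'$.

(b) In $M$, let $X_u,X_v,X_w$ be three pure children of $Z_j$ that are not ancestors of $X_i$. By Eq. (3), all three products in Assumption 3 equal $\lambda_{ij}\lambda_{uj}\lambda_{vj}\lambda_{wj}$. By (a), that assumption applies in $M'$ and gives $\omega'_{iu}=0$. Equations (2) and (3) now yield

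$$\lambda_{ij}\lambda_{uj}=\sigma_{iu}=\lambda'_{ij}\lambda'_{uj}. \tag{5}$$

Since $Z_j$ has at least four pure children, Eq. (5) holds for any two of them. Their ratios $r_u=\lambda'_{uj}/\lambda_{uj}$ thus satisfy $r_ur_v=1$ for all $u\ne v$, so they all equal $1$ or all equal $-1$. After changing the sign of $Z_j$ in $M'$ if necessary,

$$\lambda'_{uj}=\lambda_{uj}\neq0\quad\text{for every pure child } X_u \text{ of } Z_j \text{ in } M. \tag{6}$$

By Assumption 4, Eq. (5) holds for every $i$ with some such $u$. Cancelling gives $\Lambda=\Lambda'$. Together with $\Sigma$, this fixes the Gaussian distribution $P(X,Z)$.

(c) We have $\omega_{ii}=s\sum_kC_{ik}^2\ge s$, with equality for pure children. Since $\Omega=\Omega'$, it follows that $s=\min_i\omega_{ii}=s'$.

We use induction along a causal order of $M$. Suppose that the predecessors $X_U$ of $X_i$ have the same equations in both models. Write the equations of $X_i$ as $X_i=f+\epsilon_i$ and $X_i=f'+\epsilon_i'$. In $M'$, no member of $X_U$ descends from $X_i$, so $\epsilon'_i$ is independent of $(X_U,Z,f')$. Computing one conditional variance in both models gives

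$$s=\operatorname{var}(X_i\mid X_U,Z)=s+\operatorname{var}(f'\mid X_U,Z).$$

Hence $f'=E[f'\mid X_U,Z]=E[X_i\mid X_U,Z]=f$ almost surely. As $(X,Z)$ has nonsingular covariance, the linear forms $f$ and $f'$ have the same coefficients. □

*Proof of Corollary 4.* If $A=0$, all observed variables are independent given $Z$, so Assumption 3L holds.

If $A\ne0$, let $X_w\in S_j$ be the causally first variable with an observed parent, say $X_i$. By Proposition 1(b), two pure children $X_u,X_v$ of $Z_j$ are not parents of $X_w$. The observed parents of $X_w$ have no observed parents themselves. Therefore $X_u$ and $X_v$ are ancestors of neither $X_i$ nor $X_w$, and $\omega_{iw}=a_{wi}D_{ii}\neq0$. But Eq. (3) gives $\sigma_{iu}\sigma_{vw}=\sigma_{iv}\sigma_{uw}$, so Assumption 3L fails.

Finally, $A=0$ implies Assumptions 3 and 4, as well as $\Lambda=B$. Theorem 3(a,b) completes the proof. □

*Proof of Proposition 5.* We use two results of Chickering [1995, Lemma 1 and Theorem 2]. Reversing a covered edge gives a DAG with the same d-separations. Conversely, if two distinct DAGs have the same d-separations, then some covered edge of the first is reversed in the second.

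(a) Reverse the covered edge $X_i\to X_k$. The distribution $P(X,Z)$ is Markov and faithful to the new graph, so regressing each variable on its new parents gives a model (1) with exactly that graph. Exchanging $X_i$ and $X_k$ in the partition preserves Assumptions 1 and 2. Assumption 3 is preserved because $\Sigma$, $\Omega$ and all hidden ancestors are unchanged.

Let $X_i\in S_j$ in $M$. Substituting the equation of $X_i$ into that of $X_k$ gives $b'_{kj}=b_{kj}+a_{ki}b_{ij}\ne b_{kj}$. A pure child of $Z_j$ other than $X_i$ keeps its row of $B$, which is nonzero only in column $j$. Hence column $j$ of $B'$ is not a multiple of any column of $B$.

The regression formulas define a smooth map between the faithful parameters of the two graphs, and reversing the edge again gives a smooth inverse. Such maps preserve null sets. Thus, for almost all parameters, both models satisfy any given almost sure assumption.

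(b) By Theorem 3(b), we may assume that both models have the same $P(X,Z)$. By faithfulness, their graphs have the same d-separations. If the graphs differed, a covered edge of $G$ would be reversed in $G'$. Confounders are sources in both graphs, so this edge would join observed variables, contrary to the hypothesis. The graphs therefore agree, and regression on parents determines the parameters. □

*Proof of Proposition 6.* Put $Y=(X_1,\dots,X_4)$. Then $E[Z_1\mid Y]=h^\top Y$, where

$$h_k=\frac{b_{k1}}{s+b_{11}^2+\dots+b_{41}^2}\ne0 .$$

The residual $R=Z_1-h^\top Y$ is a centered Gaussian independent of $(X_1,\dots,X_{12},Z_2,\epsilon_{13})$. Let $a$ and $c$ be the weights of $Y$ and $Z_1$ in the equation of $X_{13}$. Then

$$X_{13}=(a+ch)^\top Y+cR+b_{13,2}Z_2+\epsilon_{13}.$$

The map $(a,c)\mapsto(a+2ch,-c)$ only replaces $R$ by $-R$, so it preserves $P(X)$. For $c\neq0$ it changes $A$. It also negates the last entry of the first column of $B$ and fixes the first four, so the new column is a multiple of neither old column.

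The map is a smooth involution and therefore preserves null sets. By Proposition 2, for almost all parameters both models are SLGs on this graph, and both satisfy the given assumption. □

*Proof of Theorem 7.* We first match the pure children. Both models satisfy Assumption 3 by Proposition 2. Theorem 3(a) and Eq. (6) were proved without Assumption 4, so they apply. For a pure child $X_u$ in $M$, Eq. (2) then gives

$$s=\omega_{uu}=\omega'_{uu}=s'\sum_k (C'_{uk})^2\ge s' .$$

By symmetry $s=s'$. Row $u$ of $C'$ is therefore row $u$ of the identity, and row $u$ of $A'$ is zero. Thus $X_u$ has the same equation in both models.

We continue by induction along a causal order of $M$ that lists the pure children first. Suppose that the predecessors $X_U$ of a non-pure variable $X_i$ have the same equations in both models. Then both models share the matrices $W$ and $V$ defined by $E[Z\mid X_U]=W^\top X_U$ and $V=\operatorname{cov}(Z\mid X_U)$. Write

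$$X_i=a^\top X_U+b^\top Z+\epsilon_i\ \text{ in } M,\qquad X_i=\alpha^\top X_U+\beta^\top Z+\eta\ \text{ in } M' .$$

The second expression results from repeatedly substituting the equations of variables outside $U$. Hence $\eta$ is $\epsilon_i'$ plus a combination of other noise terms outside $U$, and $\operatorname{var}(\eta)=s+\rho$ with $\rho\ge0$. Comparing the mean and variance of $X_i$ given $X_U$ gives

$$a+Wb=\alpha+W\beta,\qquad b^\top Vb=\rho+\beta^\top V\beta. \tag{7}$$

Let $J=\{j:b_j\neq0\}$. Since $X_i$ is not saturated, each $Z_j$ with $j\in J$ has a pure child $X_{u_j}$ with $a_{u_j}=0$. So $x=b$ solves the square linear system

$$x_j=0\quad(j\notin J),\qquad \big(W(x-\beta)\big)_{u_j}=\alpha_{u_j}\quad(j\in J). \tag{8}$$

We now vary the parameters of $M'$, keeping $J$ and the $u_j$ fixed. The entries of $W$ and $V$ are rational functions over $\mathbb Q$ of $s$ and the weights of edges into $U$. The quantities $\alpha,\beta,\rho$ are polynomials over $\mathbb Q$ in $s$ and the remaining weights.

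Give the edges into all pure children of $M$ the weight $t\ne0$, set all other weights into $U$ to zero, and leave the remaining parameters unchanged. This does not alter $\alpha$, $\beta$ or $\rho$. Let $n_j$ be the number of pure children of $Z_j$ in $M$. At this point $V$ is diagonal with $V_{jj}=s/(s+n_jt^2)$, and the only nonzero entry in row $u_j$ of $W$ is $W_{u_jj}=t/(s+n_jt^2)$. The system (8) is thus nonsingular, and its solution has

$$x_j=\beta_j+\alpha_{u_j}\frac{s+n_jt^2}{t}\qquad(j\in J).$$

The determinant of (8) is consequently a nonzero rational function over $\mathbb Q$. Since $M'$ is generic, (8) is also nonsingular at $M'$, where its unique solution is $b$. By Eq. (7), the rational function $x^\top Vx-\rho-\beta^\top V\beta$ vanishes at $M'$. By genericity again, it vanishes identically. At our special parameters, this says that for all $t\ne0$,

$$\sum_{j\in J}V_{jj}\Big(\beta_j+\alpha_{u_j}\frac{s+n_jt^2}{t}\Big)^2=\rho+\sum_{j=1}^lV_{jj}\beta_j^2 .$$

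As $t\to0$, every $V_{jj}$ tends to one and the right side stays bounded. Hence $\alpha_{u_j}=0$ for all $j\in J$. What remains is $0=\rho+\sum_{j\notin J}V_{jj}\beta_j^2$, so $\rho=0$ and $\beta_j=0$ for $j\notin J$.

It follows that $\beta$ solves (8) at $M'$. By uniqueness $\beta=b$, and Eq. (7) gives $\alpha=a$. Finally, $\rho=0$ means that $\eta=\epsilon'_i$. Since $(X,Z)$ has nonsingular covariance, $X_i=a^\top X_U+b^\top Z+\epsilon_i'$ is the structural equation of $X_i$ in $M'$, which completes the induction. □
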